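\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\mypar}[1]{\vspace{1em}\noindent{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\range}{range}

\title{With Two Degrees of Freedom, the Smallest Possible Order of the ADMM Residual Is $2^{-1/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how slowly the Alternating Direction Method of Multipliers (ADMM) can converge on one fixed, solvable problem with real-valued convex costs, polyhedral sets and full column-rank matrices. The residual is known to be $o(k^{-1/2})$, and this exponent is optimal in Hilbert space. Suppose that the coupling equations, however many, leave at most two degrees of freedom, or that there are at most five of them. We prove that if the residual has the form $k^{-\alpha+o(1)}$, then $\alpha\ge 2^{-1/3}=0.7937\ldots$ The bound is exact: every $\alpha\in[2^{-1/3},1)$ occurs for a problem with five equations and two degrees of freedom.
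\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) dates from~\cite{GM75,GM76} and is a standard tool for large and distributed convex problems~\cite{Boyd}. Its worst-case rate is well understood. The standard examples attaining that rate, however, either change with the number of iterations or live in infinite dimension. We ask how slow ADMM can be on one fixed problem with few degrees of freedom.

The problem is
\begin{equation}\label{Eq:Prob}
\begin{array}{ll}
\text{minimize} & f(x)+g(y)\\
\text{subject to} & x\in X,\ y\in Y,\quad Ax+By=c\,,
\end{array}
\end{equation}
with $A\in\R^{m\times n_1}$ and $B\in\R^{m\times n_2}$. For a fixed $\rho>0$, let
$$
L_\rho(x,y;\lambda)=f(x)+g(y)+\lambda^\top(Ax+By-c)+\frac{\rho}{2}\|Ax+By-c\|^2\,.
$$
A run of ADMM is a sequence satisfying
\begin{equation}\label{Eq:Alg}
\left\{
\begin{array}{l}
x^{k+1}\in\arg\min_{x\in X}L_\rho(x,y^k;\lambda^k)\\[2pt]
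y^{k+1}\in\arg\min_{y\in Y}L_\rho(x^{k+1},y;\lambda^k)\\[2pt]
\lambda^{k+1}=\lambda^k+\rho\, r^{k+1}\,,
\end{array}
\right.
\end{equation}
where $r^k=Ax^k+By^k-c$. Mota, Xavier, Aguiar and P\"uschel~\cite{Mota} proved that every run on a solvable problem converges when $f,g$ are real-valued and convex, $X,Y$ are polyhedral, and $A,B$ have full column-rank. Their proof goes through the residual
$$
e_k=\bigl(\|r^k\|^2+\|B(y^k-y^{k-1})\|^2\bigr)^{1/2}\,,
$$
which is square-summable and bounds the error in the cost up to a constant. We say that a run has \emph{order} $\alpha$ if $e_k=k^{-\alpha+o(1)}$. Square-summability gives $\alpha\ge1/2$.

The theorem of~\cite{Mota} allows both matrices to be tall, so $m$ can be much larger than the number of \emph{degrees of freedom},
$$
d=\dim\{(x,y):Ax+By=0\}\,.
$$
For example, when the nodes of a connected bipartite network must agree on a vector of $\R^d$, as in~\cite{DADMM}, there are $d$ degrees of freedom whatever the size of the network.

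We show that orders below $1$ first occur at $d=2$, and that the smallest order possible there is $2^{-1/3}$. The same number is the smallest order for $m=5$. These results concern runs that have an order, and we do not treat the case where $d\ge3$ and $m\ge6$.

Informally, a slow run is a succession of ever slower rotations, of which at most two can coexist. A rotation limits the amplitude of later ones, which prevents rotations from dominating for long. On the other hand, a new rotation must be in place well before it dominates, which forces its predecessor to dominate for long. The two requirements are compatible exactly when $\alpha^3\ge1/2$.

\section{Proof of the Bound on the Order}

Our main result is the following.

\begin{thm}[Smallest order of ADMM]\label{thm:Bound}
Assume:
\begin{enumerate}
\item $f$ and $g$ are real-valued and convex, and $X$ and $Y$ are polyhedral
\item Problem~\eqref{Eq:Prob} has a solution
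\item $A$ and $B$ have full column-rank
\item The run~\eqref{Eq:Alg} has order $\alpha$
\end{enumerate}
Then,
\begin{enumerate}
\item if $d\le2$ or $m\le5$, we have $\alpha\ge2^{-1/3}$
\item if $d\le1$, we have $\alpha\ge1$
\end{enumerate}
\end{thm}

Assumptions 1--3 are those of~\cite{Mota}. He and Yuan~\cite{HeYuan} proved $e_k=O(k^{-1/2})$. The closest earlier work is by Davis and Yin~\cite{DavisYin}, who improved this to $o(k^{-1/2})$ and showed that the exponent is optimal for Douglas--Rachford splitting in Hilbert space. For resolvents, such optimality goes back to Br\'ezis and Lions~\cite{BL}. The finite-dimensional lower bounds in~\cite{GuYang,Chen} use a different problem for each horizon, and~\cite{BDNP} computes rates for a family of planar problems. Theorem~\ref{thm:Bound} improves the exponent without any smoothness, growth or algebraic assumption on $f$ and $g$.

We need three lemmas. The first rewrites the optimality conditions used in~\cite{Mota} in the proximal point variables of~\cite{EB}. Define
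$$
z_j=\lambda^j/\rho-By^j\,,\qquad v_j=z_{j-1}-z_j\,,\qquad \eta_j=-By^{j-1}\,,
$$
$$
\varphi(j,l)=\|z_{j-1}-z_{l-1}\|^2-\|z_j-z_l\|^2\,,\qquad \delta_j(q)=\|z_j-z_{j+q}\|\,.
$$
The sequence $z_j$ is bounded by~\cite[Theorem~1]{Mota}, and $\eta_j-v_j=Ax^j-c$. Call a function of $(j,l)$ \emph{separable} if it is a function of $j$ plus a function of $l$.

\begin{lem}\label{lem:Basic}
For $j,l\ge2$, we have $e_j\le\|v_j\|\le\sqrt2\,e_j$ and $\varphi(j,l)\ge\|v_j-v_l\|^2$. In particular, $\delta_j(q)$ is nonincreasing in $j$. Moreover, each of
\begin{equation}\label{Eq:Kernels}
\ip{z_{j-1}-\eta_j}{\eta_l}\qquad\text{and}\qquad \ip{v_j}{\eta_l}+\ip{z_j-\eta_j}{v_l}
\end{equation}
differs from a separable function by at most $\varphi(j,l)$.
\end{lem}

\begin{proof}
By the optimality conditions in~\eqref{Eq:Alg}, $y^{j-1}$ minimizes $g(y)/\rho+\ip{z_{j-1}-\eta_j}{By}$ on $Y$, and $x^j$ minimizes $f(x)/\rho+\ip{z_j-\eta_j}{Ax}$ on $X$. Hence
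\begin{align*}
D_g(j,l)&=\bigl(g(y^{l-1})-g(y^{j-1})\bigr)/\rho-\ip{z_{j-1}-\eta_j}{\eta_l-\eta_j}\ge0\,,\\
D_f(j,l)&=\bigl(f(x^l)-f(x^j)\bigr)/\rho+\ip{z_j-\eta_j}{\eta_l-v_l-\eta_j+v_j}\ge0\,.
\end{align*}
Expanding,
$$
D_g(j,l)+D_g(l,j)+D_f(j,l)+D_f(l,j)=\ip{v_j-v_l}{z_j-z_l}=\tfrac12\bigl(\varphi(j,l)-\|v_j-v_l\|^2\bigr)\,.
$$
Up to separable functions, the expressions~\eqref{Eq:Kernels} equal $-D_g$ and $-D_g-D_f$. Finally, $v_j=B(y^j-y^{j-1})-r^j$ and $-\ip{r^j}{B(y^j-y^{j-1})}=D_g(j,j+1)+D_g(j+1,j)\ge0$, which gives the bounds on $\|v_j\|$.
\end{proof}

For the rest of this section, assume $\alpha<1$ and $\nu:=\min\{d,\lfloor m/2\rfloor\}\le2$.

\mypar{Logarithmic scales}
Let the integer $N$ tend to infinity along a fixed nonprincipal ultrafilter, so that every bounded sequence has a limit. Statements about quantities depending on $N$ are meant for a set of $N$ in the ultrafilter. Write $a\preceq b$ if $a\le N^\omega b$ for every fixed $\omega>0$, and $a\prec b$ if $a\le N^{-\omega}b$ for some fixed $\omega>0$. Write $a\asymp b$ if $a\preceq b\preceq a$. Exponents never depend on $N$.

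For a \emph{time} $s>0$, put $k_s=\lfloor N^s\rfloor$ and
$$
R_s(G)=\max_{q\le G}\delta_{k_s}(q)\,,\qquad \sigma_s(G)=R_s(G)/G\,,\qquad \varepsilon_s(G)=R_s(G)\sqrt{G/k_s}\,.
$$
For $\gamma\ge0$, define $P(s,\gamma)$ by $\sigma_s(N^\gamma)\asymp N^{-P(s,\gamma)}$. The function $R_s$ is bounded, nonincreasing in $s$, and nondecreasing and subadditive on the integers. So $P$ is nondecreasing in both variables, is $1$-Lipschitz in $\gamma$, and satisfies $P(s,\gamma)\ge\gamma$. Also,
\begin{equation}\label{Eq:Half}
P(s,\gamma)=\alpha s\qquad\text{for }0\le\gamma\le s/2\,.
\end{equation}
Indeed, let $k=k_s$ and $q\prec\sqrt k$. Lemma~\ref{lem:Basic} gives $\sum_{j>k}\|v_j-v_{j+1}\|^2\le\|v_{k+1}\|^2$. By averaging and Cauchy--Schwarz, some $j\in(k,2k]$ has $\|v_l-v_j\|\le qk^{-1/2}\|v_{k+1}\|\prec\|v_j\|$ for $j\le l\le j+q$. Thus $\delta_k(q)\ge\delta_j(q)\asymp qN^{-\alpha s}$, while $\delta_k(q)\le q\|v_{k+1}\|$.

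Fix a countable dense set $\cS\subset(1,\infty)$ of times at which every $P(\cdot,\gamma)$ is continuous; it suffices to require this for rational $\gamma$. For $s\in\cS$, replacing $k_s$ by $4k_s$ in the definition of $R_s$ does not change $P$.

For $s\in\cS$ and a power of two $G\le k_s$, define the window $I_s(G)=\{n_s+1,\dots,n_s+G\}$, where $n_s\in(k_s,2k_s]$. Let $\Phi(I,I')$ be the mean of $\varphi$ on $I\times I'$. We choose the $n_s$ so that
\begin{equation}\label{Eq:Good}
\Phi\bigl(I_s(G),I_s(G')\bigr)\preceq \frac{R_s(G')^2}{k_s}\quad(G\le G')\,,\qquad
\Phi\bigl(I_s(G),I_{s'}(G')\bigr)\preceq\frac1{k_s}\quad(s<s')\,.
\end{equation}
To do so, draw them independently and uniformly. The first bound holds in expectation because $\sum_n\varphi(n+j,n+l)$ telescopes. The second holds in expectation, up to a constant, because each term of
$$
\varphi(j,l)=(\|z_{j-1}\|^2-\|z_j\|^2)+(\|z_{l-1}\|^2-\|z_l\|^2)-2\ip{v_j}{z_{l-1}}-2\ip{z_j}{v_l}
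$$
telescopes in $j$ or in $l$. Now consider those of the first $\lfloor\log N\rfloor$ elements of $\cS$ that are at most $\log N$. They involve polylogarithmically many conditions, so Markov's inequality gives a choice that meets all of them with a polylogarithmic loss.

\mypar{Tones}
Let $s\in\cS$, let $1\prec G\prec k_s$ be a power of two, and let $\theta\in(0,\pi]$ be a multiple of $2\pi/G$. Put
$$
Z=Z(\theta)=\frac1G\sum_{j\in I_s(G)}e^{-\ii\theta j}z_j\in\mathbb{C}^m\,,\qquad b=\|Z\|\,.
$$
We call $(G,\theta)$ a \emph{tone at $s$}, of \emph{amplitude} $b$, if $b\succ\varepsilon_s(G)$ and $b\theta\succ\sigma_s(G)$. Its \emph{lag} $\gamma$ and \emph{slowness} $p$ are defined by $\theta\asymp N^{-\gamma}$ and $b\theta\asymp N^{-p}$, so that $b\asymp N^{\gamma-p}$. Two tones at $s$ are \emph{distinct} if $b|\theta-\theta'|\succ\sigma_s(G)$ and $b'|\theta-\theta'|\succ\sigma_s(G')$. Tones with different lags are distinct.

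\begin{lem}\label{lem:Count}
\begin{enumerate}
\item[(a)] At each $s\in\cS$ there are at most $\nu$ pairwise distinct tones.
\item[(b)] Suppose two distinct tones at $s$ have slowness at most $p$. Then a tone at $s'>s$ whose lag exceeds both of theirs has amplitude $\preceq N^{p-s}$.
\end{enumerate}
\end{lem}

\begin{proof}
For a tone, write $\sigma=\sigma_s(G)$, and define $V$ and $H$ from $v_j$ and $\eta_j$ as $Z$ was defined from $z_j$. Shifting the index gives
$$
Z+V=e^{-\ii\theta}Z+E\,,\qquad \|E\|\le\sigma\prec b\theta\,.
$$
Averaging against $e^{-\ii\theta j}e^{\ii\theta' l}$ over two windows annihilates separable functions. Applied to $\varphi$, this gives $|\ip{Z+V}{Z'+V'}-\ip{Z}{Z'}|\le\Phi/2$, with Hermitian products. Therefore
\begin{equation}\label{Eq:Pair}
|1-e^{\ii(\theta'-\theta)}|\,|\ip{Z}{Z'}|\le\Phi+\sigma b'+\sigma' b+\sigma\sigma'\,.
\end{equation}
The same holds with $(\theta',Z')$ replaced by $(-\theta',\overline{Z'})$.

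For tones at the same $s$ with $G\le G'$, \eqref{Eq:Good} gives $\Phi\preceq\sigma'\varepsilon_s(G')\prec\sigma b'$. In particular, a single tone has $\Phi\prec\theta b^2$. The variance of $v_j$ on its window is at most $\Phi/2$ by Lemma~\ref{lem:Basic}, so $\theta^2b^2\asymp\|V\|^2\le\Phi$. Hence $\theta\prec1$.

Now~\eqref{Eq:Pair} shows that the vectors $Z/b$ and $\overline Z/b$ of pairwise distinct tones at $s$ form an asymptotically orthonormal family. If (b) failed, this would also be true of its three tones. Indeed, for the later tone and either earlier one, $|\theta-\theta'|\asymp\theta\succ\theta'$ and $\Phi\preceq N^{-s}\prec\theta bb'$.

It remains to show that such a family comes from at most $\nu$ tones. There are clearly at most $m/2$. Let $W=\range A\cap\range B$, which has dimension $d$. For a single tone, averaging~\eqref{Eq:Kernels} gives
$$
\ip{Z+V-H}{H}=o(b^2)\,,\qquad \ip{V}{H}+\ip{Z-H}{V}=o(\theta b^2)\,.
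$$
Since $V=-\ii\theta Z+o(\theta b)$, the first relation gives $\|H\|=O(b)$ and $\ip{Z}{H}=\|H\|^2+o(b^2)$. The second then gives $b^2=2\,\mathrm{Re}\ip{Z}{H}+o(b^2)$. In the complexified spaces, $H\in\range B$ and $H-V\in\range A$, so $H$ is within $O(\|V\|)=o(b)$ of $W$. It follows that the projections of $Z/b$ and $\overline Z/b$ onto $W$ have squared norms at least $1/2-o(1)$. The projection has trace $d$, so there are at most $d$ tones.
\end{proof}

The next lemma says that tones account for the distances $\delta_j(q)$. It is an approximate counterpart of the description of screw lines by von Neumann and Schoenberg~\cite{vNS}. Its proof uses the standard Fourier argument that a large autocorrelation forces a large coefficient.

\begin{lem}\label{lem:Tones}
Let $s\in\cS$.
\begin{enumerate}
\item[(a)] A tone at $s$ with lag $\gamma$ and slowness $p$ gives $\delta_{k_s}(q)\succeq qN^{-p}$ for $q\le1/\theta$. Hence $\alpha s\le P(s,\gamma)\le p$.
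\item[(b)] Let $\omega>0$, and let $1\prec G\prec k_s$ be a power of two. There are at most two tones $(G,\theta_i)$ at $s$, distinct from each other, such that for all $1\le q\le G/2$,
\begin{equation}\label{Eq:Expand}
\delta_{4k_s}(q)\preceq\sum_i b_i|1-e^{\ii\theta_iq}|+N^\omega\bigl(\varepsilon_s(G)+q\sigma_s(G)\bigr)\,.
\end{equation}
\item[(c)] Let $\alpha s\le p<s$, and let $\gamma$ be the largest number with $P(s,\gamma)\le p$. Some tone at $s$ has slowness at most $p$ and lag in $[\gamma-p+\alpha s,\gamma]$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $I=I_s(G)$, and omit $s$ and $G$ from $\sigma$ and $\varepsilon$. For $j\in I$, let $w_j=z_j-z_{j+q}$, with $j+q$ reduced modulo $G$ into $I$. Its normalized Fourier coefficients are $\widehat w(\theta)=(1-e^{\ii\theta q})Z(\theta)$.

(a) Only $q$ indices wrap around, so $\|\widehat w(\theta)\|\le\delta_{k_s}(q)+q\sigma$. For $q\le1/\theta$, we have $\|\widehat w(\theta)\|\asymp qb\theta\succ q\sigma$.

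(b) We first show that
\begin{equation}\label{Eq:Inverse}
\delta_{4k_s}(q)\preceq\max_\theta\|\widehat w(\theta)\|+\varepsilon\,.
\end{equation}
On the first half of $I$, $\|w_j\|=\delta_j(q)$ is nonincreasing. Split that half into $\lceil\log N\rceil^2$ nearly equal intervals. If $\|w_j\|$ halves on each of them, then $\delta_{4k_s}(q)$ is smaller than every power of $N$, and~\eqref{Eq:Inverse} holds. Otherwise there are an interval $J$, with $|J|\asymp G$, and a number $\delta\ge\delta_{4k_s}(q)$ such that $\delta\le\|w_j\|\le2\delta$ on $J$.

Let $\Delta(h)$ be the sum of $\varphi(l,l+h)$ over $l,l+h\in I$. For $j,j+h\in I$,
$$
0\le\delta_{n_s}(h)^2-\delta_j(h)^2\le\Delta(h)\,,\qquad\text{and}\qquad \sum_{h\ge0}\Delta(h)\le G^2\Phi(I,I)\preceq G\varepsilon^2\,.
$$
Substitute these approximations in
$$
2\ip{w_j}{w_l}=\|z_j-z_{l+q}\|^2+\|z_{j+q}-z_l\|^2-\|z_j-z_l\|^2-\|z_{j+q}-z_{l+q}\|^2\,.
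$$
We obtain a function $\chi$ with $\mathbb{E}|\ip{w_j}{w_l}-\chi(j-l)|\preceq\varepsilon^2$, where $\mathbb{E}$ is the mean over $j,l\in J$. After truncation, $|\chi|\le4\delta^2$. The positive semidefinite matrix $\mathbb{E}\,w_jw_j^\top$ has trace at least $\delta^2$, so its squared Frobenius norm $\mathbb{E}\ip{w_j}{w_l}^2$ is at least $\delta^4/m$. Hence
$$
\delta^4\preceq\bigl|\mathbb{E}\,\ip{w_j}{w_l}\chi(j-l)\bigr|+\delta^2\varepsilon^2\,.
$$
View $\chi$ as a function modulo $G$, and let $U$ be the Fourier transform of $w1_J$. By Cauchy--Schwarz and Parseval, the first term on the right is
$$
\preceq\sum_\theta|\widehat\chi(\theta)|\,\|U(\theta)\|^2\preceq\delta^3\max_\theta\|U(\theta)\|\,.
$$
The Fourier transform of $1_J$ has $\ell^1$ norm $O(\log G)$, so $\max\|U\|\preceq\max\|\widehat w\|$. This proves~\eqref{Eq:Inverse}.

Now go through the frequencies in $(0,\pi]$ in order of decreasing $\|Z(\theta)\|$. Select $\theta$ if $\|Z(\theta)\|>N^\omega\varepsilon$ and $\|Z(\theta)\|\,|\theta-\theta'|>N^\omega\sigma$, both for $\theta'=0$ and for every $\theta'$ already selected. The selected frequencies are pairwise distinct tones, so there are at most two. For any frequency, the selection rule and $|e^{\ii\theta q}-e^{\ii\theta'q}|\le q|\theta-\theta'|$ bound $\|\widehat w(\theta)\|$ by twice the right side of~\eqref{Eq:Expand}.

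(c) We have $s/2\le\gamma\le P(s,\gamma)=p<s$. Take $G\asymp N^{\gamma+(s-\gamma)/4}$. Then $\sigma\prec N^{-p}$ by maximality of $\gamma$, and $\varepsilon=\sigma G\sqrt{G/k_s}\prec N^{\gamma-p}$. As $s\in\cS$, some $q\le N^\gamma$ has $\delta_{4k_s}(q)\asymp N^{\gamma-p}$. By (b) with small $\omega$, some tone has $b\min\{1,\theta q\}\succeq N^{\gamma-p}$. Its slowness is at most $p$ and its amplitude is $\succeq N^{\gamma-p}$. Part (a) now gives both bounds on its lag.
\end{proof}

With these lemmas we can prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:Bound}]
For $t\ge1$, define
$$
\ell(t)=\max\{\gamma:P(s,\gamma)\le\alpha t\text{ for all }s<t\}\,,\qquad M(t)=\max_{1\le u\le t}\ell(u)\,.
$$
The function $\ell$ is upper semicontinuous, so the second maximum is attained and $M$ is right-continuous. Write $M^-(t)$ for its left limit. By~\eqref{Eq:Half} and $P(s,\gamma)\ge\gamma$,
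$$
t/2\le\ell(t)\le M(t)\le\alpha t\,.
$$
Let $\cG$ be the set of $t>1$ such that $M$ is constant on no neighborhood of $t$. It is unbounded and closed in $(1,\infty)$. Upper semicontinuity gives $\ell(t)=M(t)$ on $\cG$. We use the potential
$$
\Pi(t)=M^-(t)+M(t)-\alpha t\ \ge\ (1-\alpha)t\,.
$$

The argument rests on three facts about each $t\in\cG$, proved below. First, if $u>t$ and $\ell(u)>M(t)$, then
\begin{equation}\label{Eq:One}
\alpha u-\ell(u)\ge(1-\alpha)t\,.
\end{equation}
Second, if in addition $\alpha u<t$, then
\begin{equation}\label{Eq:Two}
\ell(u)-\alpha u\le\max\Bigl\{M^-(t),\ M(t)-\frac{t-\ell(u)}3\Bigr\}-\alpha t\,.
\end{equation}
Third, if $M$ is continuous at $t$ and $M(u)>M(t)$ for all $u>t$, then
\begin{equation}\label{Eq:Three}
\Pi(u)\le\Pi(t)\qquad\text{for some }u\in\cG\text{ with }u>t\,.
\end{equation}

To deduce claim 1, suppose $\alpha<2^{-1/3}$. For $t\in\cG$, let $t^+=\inf\{u\in\cG:u>t\}$, so that $t^+/2\le M(t)$. There is a sequence of points $u>t$ with $\ell(u)>M(t)$ and $(u,\ell(u))\to(t^+,M(t^+))$. Therefore~\eqref{Eq:One} holds with $(t^+,M(t^+))$ in place of $(u,\ell(u))$, and so does~\eqref{Eq:Two} when $\alpha t^+<t$.

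Let $\tau\in[1,2\alpha]$ be the upper limit of $t^+/t$ as $t\to\infty$ in $\cG$. Apply~\eqref{Eq:One} at the predecessor of $t$ in $\cG$ or, if there is none, at points of $\cG$ increasing to $t$. This gives
\begin{equation}\label{Eq:Gap}
\frac{t^+}{2t}\le\frac{M(t)}t\le\alpha-\frac{1-\alpha}\tau+o(1)\qquad(t\to\infty,\ t\in\cG)\,.
\end{equation}
Hence $\alpha\ge(\tau^2+2)/(2\tau+2)$. The right side increases for $\tau\ge1$ and equals $2^{-1/3}$ at $\tau=2^{1/3}$. So $\tau<2^{1/3}$, and $\alpha-(1-\alpha)/\tau<2^{-2/3}$. Consequently, all $t\in\cG$ from some $t_0\in\cG$ onward satisfy
$$
\alpha t^+<t\,,\qquad t^+-t\le0.26\,t\,,\qquad M(t)\le0.63\,t\,.
$$

We claim that each such $t$ has a later $u\in\cG$ with
\begin{equation}\label{Eq:Step}
\Pi(u)-\Pi(t)\le0.19\,(u-t)\,.
\end{equation}
If $t^+=t$, then~\eqref{Eq:Two} forces $M(t)=M^-(t)$, and~\eqref{Eq:Three} applies. If $t^+>t$, take $u=t^+$, so that
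$$
\Pi(u)-\Pi(t)=M(u)-M^-(t)-\alpha(u-t)\,.
$$
This is nonpositive when the first entry attains the maximum in~\eqref{Eq:Two}. Otherwise~\eqref{Eq:Two} reads $M(u)\le\frac32M(t)+\frac32\alpha(u-t)-\frac t2$. Using $M^-(t)\ge t/2$, we get
$$
\Pi(u)-\Pi(t)\le\tfrac32M(t)-t+\tfrac\alpha2(u-t)\le-0.055\,t+0.4\,(u-t)\le0.19\,(u-t)\,.
$$

Since $\Pi(t)\ge0.2\,t$, the set of $t\in\cG\cap[t_0,\infty)$ with $\Pi(t)-\Pi(t_0)\le0.19\,(t-t_0)$ has a finite supremum $u$. The supremum belongs to the set. Indeed, if points $t$ of the set increase to $u$, then~\eqref{Eq:Two} rules out a jump of $M$ at $u$, so $\Pi(t)\to\Pi(u)$. Applying~\eqref{Eq:Step} at the supremum gives a contradiction, which proves claim 1.

In the remaining paragraphs, $o(1)$ denotes a real number that tends to zero as $s$ increases to $t$ in $\cS$. The limit in $N$ is always taken first.

\mypar{Tones near a given time}
Lemma~\ref{lem:Tones}(c) with $p=\alpha s$ gives a tone at $s\in\cS$ with slowness $\alpha s$ and lag $\ell(s)$. We call it the \emph{dominant} tone. For $t>1$ and $s\uparrow t$, the choice $p=\alpha t$ gives a tone at $s$ with slowness $\alpha t+o(1)$ and lag $\ell(t)+o(1)$. We call it the \emph{long} tone for $t$.

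Applying Lemma~\ref{lem:Tones}(a) to the long tones for $u$, and using the monotonicity of $\delta_j(q)$, gives
\begin{equation}\label{Eq:Demand}
\delta_{4k_s}(q)\succeq qN^{-\alpha u}\qquad\text{for }s\in\cS,\ s<u,\ q\prec N^{\ell(u)}\,.
\end{equation}
Lemma~\ref{lem:Tones}(a) and the definition of $\ell$ also show that, as $s\uparrow t$,
\begin{equation}\label{Eq:Lag}
\text{tones at $s$ with slowness $\alpha t+o(1)$ have lag at most $\ell(t)+o(1)$.}
\end{equation}

From now on, fix $t\in\cG$ and write $M=M(t)=\ell(t)$ and $M^-=M^-(t)$. Take $G\asymp N^{M+(t-M)/4}$. By the definition of $\ell(t)$, there is a small $\omega>0$ such that $\sigma_s(G)\preceq N^{-\alpha t-3\omega}$ for all $s<t$ close to $t$. Then also $\varepsilon_s(G)\preceq N^{M-\alpha t-3\omega}$. For these $s$, Lemma~\ref{lem:Tones}(b) gives
\begin{equation}\label{Eq:Local}
\delta_{4k_s}(q)\preceq\sum_ib_i|1-e^{\ii\theta_iq}|+N^{M-\alpha t-\omega}\qquad\text{for }q\preceq N^{M+\omega}\,.
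\end{equation}

We will also use the following device. If a tone at $s$ has lag less than $\gamma$, rounding a multiple of $2\pi/\theta$ gives an integer $q\asymp N^\gamma$ with $b|1-e^{\ii\theta q}|\le b\theta\preceq N^{-\alpha s}$. We say that $q$ \emph{cancels} the tone.

\mypar{Proof that two tones coexist near $t$, and of claim 2}
We show that, along some sequence $s\uparrow t$, there are two distinct tones at $s$ with slowness $\alpha t+o(1)$. By~\eqref{Eq:Lag}, their lags are at most $M+o(1)$.

If $M^-<M$, take the dominant tone, whose lag is at most $M^-$, and the long tone for $t$.

Let $M^-=M$. Since $t\in\cG$, there are $s<t$ in $\cS$ and $u>s$, both arbitrarily close to $t$, with $\ell(u)>M(s)$. Fix $\gamma$ with $M(s)<\gamma<\ell(u)$; then $\gamma$ is close to $M$. Call a tone at $s$ strong if its slowness is at most $\alpha u$. The dominant tone is strong. Suppose that no two strong tones are distinct. Then~\eqref{Eq:Local} contains at most one strong tone, and its lag is $\ell(s)<\gamma$. Choose $q\asymp N^\gamma$, cancelling this tone if it is present. Any other tone contributes at most $qb_i\theta_i\prec qN^{-\alpha u}$. For $s,u$ close enough to $t$, every term on the right of~\eqref{Eq:Local} is thus $\prec qN^{-\alpha u}$, contrary to~\eqref{Eq:Demand}.

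So $\alpha<1$ forces $\nu\ge2$ by Lemma~\ref{lem:Count}(a). This proves claim 2. Below, $s$ runs through the sequence just found.

\mypar{Proof of~\eqref{Eq:One}}
The long tones for $u$ have lags tending to $\ell(u)>M$, and the exponents of their amplitudes tend to $\ell(u)-\alpha u$. Lemma~\ref{lem:Count}(b), applied with the two tones at $s$, gives $\ell(u)-\alpha u\le\alpha t-t$ in the limit.

\mypar{Proof of~\eqref{Eq:Two}}
By Lemma~\ref{lem:Count}(a), every tone at $s$ has the same lag as one of our two tones. If $P(s,\gamma)<s$, Lemma~\ref{lem:Tones}(c) supplies a tone with lag at least $\gamma-P(s,\gamma)+\alpha s$, and this lag is at most $M+o(1)$. Therefore, for every $\gamma$,
\begin{equation}\label{Eq:Extent}
\gamma-P(s,\gamma)\le\max\{M-\alpha t,\ \gamma-t\}+o(1)\,.
\end{equation}
Write $\ell=\ell(u)$, so that $\ell\le P(s,\ell)\le\alpha u<t$. Taking $\gamma=\ell$ in~\eqref{Eq:Extent} gives $\ell-\alpha u\le M-\alpha t$. This is~\eqref{Eq:Two} when $M^-=M$.

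Let $M^-<M$, and apply Lemma~\ref{lem:Tones}(b) with $G\asymp N^{(2\ell+t)/3}$ and an arbitrarily small $\omega'>0$. By~\eqref{Eq:Extent}, for $q\preceq N^\ell$,
$$
\varepsilon_s(G)+q\sigma_s(G)\preceq R_s(G)\,N^{-(t-\ell)/3+o(1)}\preceq N^{M-\alpha t-(t-\ell)/3+o(1)}+N^{\ell-t+o(1)}\,.
$$
Tones in~\eqref{Eq:Expand} with the lag of the dominant tone have amplitude $\preceq N^{M^--\alpha s}$. At most one tone in~\eqref{Eq:Expand} has the lag of the long tone, since two such tones and the dominant tone would be pairwise distinct. For $M<\gamma<\ell$, choose $q\asymp N^\gamma$, cancelling this tone if it is present. Comparing~\eqref{Eq:Expand} with~\eqref{Eq:Demand} gives
$$
\gamma-\alpha u\le\max\Bigl\{M^--\alpha t,\ M-\alpha t-\frac{t-\ell}3,\ \ell-t\Bigr\}+\omega'+o(1)\,.
$$
Let $s\uparrow t$, $\omega'\downarrow0$ and $\gamma\uparrow\ell$. The third entry can be dropped because $\alpha u<t$.

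\mypar{Proof of~\eqref{Eq:Three}}
Pass to a subsequence of $s$ along which the number of tones in~\eqref{Eq:Local} is constant and their slownesses converge. A tone whose limiting slowness exceeds $\alpha t$ contributes at most $qb_i\theta_i$. After decreasing $\omega$, we can absorb it into the last term of~\eqref{Eq:Local}, and we can also assume $\omega<M$. By~\eqref{Eq:Lag}, the remaining tones have lag at most $M+o(1)$ and amplitude $\preceq N^{M-\alpha t+o(1)}$.

Fix $\xi\in(0,\omega)$, and let $Q$ be the least multiple of $2\pi/\theta_1$ that is at least $N^M$. Dirichlet's approximation theorem gives an integer $1\le j\le N^\xi$ with $|1-e^{\ii\theta_2jQ}|\preceq N^{-\xi}$. (With one tone take $j=1$; with none take also $Q=N^M$.) For $q=\lceil jQ\rceil$, \eqref{Eq:Local} gives
$$
\delta_{4k_s}(q)\preceq N^{M-\alpha t-\xi+o(1)}\,.
$$
Along a further subsequence, the exponent of $q$ tends to some $\gamma\in[M,M+\xi]$. By~\eqref{Eq:Demand}, every $u$ with $\ell(u)>\gamma$ satisfies $\alpha u-\gamma\ge\alpha t-M+\xi$.

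Let $u_\xi$ be the infimum of these $u$, and put $h(u)=\alpha u-M^-(u)$. Then
$$
u_\xi\in\cG\cap[t,\infty)\,,\qquad M^-(u_\xi)\le\gamma\le M+\xi\,,\qquad h(u_\xi)\ge h(t)+\xi\,.
$$
Choose $t_1>t$ with $\alpha(t_1-t)<\omega$. The function $h$ is upper semicontinuous, so it attains its maximum on $\cG\cap[t,t_1]$ at some $u$. Put $\xi_0=h(u)-h(t)\in[0,\omega)$. For $\xi>\xi_0$ we must have $u_\xi>t_1$, and so $M(t_1)\le M+\xi$. Hence $M<M(t_1)\le M+\xi_0$. It follows that $\xi_0>0$, that $u>t$, and that
$$
\Pi(u)=M(u)-h(u)\le M+\xi_0-h(t)-\xi_0=\Pi(t)\,.\qedhere
$$
\end{proof}

\section{Proof That the Bound Is Attained}

The following problems have $m=5$ and $d=2$, so they show that both cases of claim 1 are exact.

\begin{thm}[Sharpness]\label{thm:Sharp}
Assume:
\begin{enumerate}
\item $2^{-1/3}\le\alpha<1$ and $\rho>0$
\item $X=\R^5$, $Y=\R^2$, $A=I$, $By=-(y,0,0,0)$, $c=0$ and $g=0$
\end{enumerate}
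Then there are a convex Lipschitz function $f:\R^5\to\R$ and a starting point such that
\begin{enumerate}
\item problem~\eqref{Eq:Prob} has a solution
\item $e_k=\Theta\bigl(k^{-\alpha}(\log k)^{-10}\bigr)$; in particular, the run has order $\alpha$
\end{enumerate}
\end{thm}

Slow planar rotations also underlie the examples of~\cite{DavisYin,GuYang}. While~\cite{DavisYin} uses infinitely many planes, we reuse two, and a slowly drifting fifth coordinate preserves convexity when a plane changes frequency. We prescribe the run and then recover $f$ as a supremum of affine functions, as in convex interpolation~\cite{Rock,THG}.

Auxiliary notation starts afresh here. The letters $c_0$ and $C$ denote positive constants that may change from line to line and depend at most on $\alpha$. We first describe a single damped rotation.

\begin{lem}\label{lem:Plane}
Let $1\le\beta\le2$, $0<\theta\le1/10$, $\kappa>0$ and $\psi(\xi)=\kappa|\xi|^{\beta+2}/(\beta+2)$. Let $w_0\in\R^2$ satisfy $0<\kappa\|w_0\|^\beta\le\theta/2$. The equations
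\begin{equation}\label{Eq:Rot}
\xi_{t-1}-\xi_t=\theta\eta_t+\psi'(\xi_t)\,,\qquad \eta_{t-1}-\eta_t=-\theta\xi_t
\end{equation}
determine $w_t=(\xi_t,\eta_t)$ for all $t\ge1$, and
\begin{enumerate}
\item[(a)] $\frac\theta2\|w_t\|\le\|w_{t-1}-w_t\|\le2\theta\|w_t\|$ and $\|w_t\|\le(1+\theta^2/4)^{-1/2}\|w_{t-1}\|$
\item[(b)] $\|w_t\|^{-\beta}\ge c_0(\|w_0\|^{-\beta}+\kappa t)$ for all $t$, and $\|w_t\|^{-\beta}\le C(\|w_0\|^{-\beta}+\kappa t)$ for $t\le\theta^{-2}$
\end{enumerate}
\end{lem}

\begin{proof}
Eliminating $\eta_t$ leaves $(1+\theta^2)\xi_t+\psi'(\xi_t)=\xi_{t-1}-\theta\eta_{t-1}$, which has a unique solution. Moreover,
\begin{equation}\label{Eq:Energy}
\|w_{t-1}\|^2=\|w_t\|^2+2\kappa|\xi_t|^{\beta+2}+\|w_{t-1}-w_t\|^2\,.
\end{equation}
So the norm decreases and $|\psi'(\xi_t)|\le\theta\|w_t\|/2$, which gives (a). By~\eqref{Eq:Energy}, $\|w_t\|^{-\beta}\le(1+4\theta^2)\|w_{t-1}\|^{-\beta}+2\kappa$. Iterating gives the upper bound in (b).

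In complex notation, $w_{t-1}/w_t$ is within $\theta/2$ of $1-\ii\theta$. So each step increases the argument by an amount in $[\theta/3,2\theta]$. Among any $\lceil40/\theta\rceil$ consecutive steps, at least $1/(2\theta)$ therefore have $|\xi_t|\ge\|w_t\|/2$. At such a step, \eqref{Eq:Energy} gives $\|w_{t-1}\|^2\ge\|w_t\|^2(1+\kappa\|w_t\|^\beta/8)$, so $\|w_t\|^{-\beta}$ increases by at least $\kappa/32$. Together with $\|w_0\|^{-\beta}\ge2\kappa/\theta$, this gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Sharp}]
By scaling $f$ and $\lambda$, we may take $\rho=1$. Let $\tau=2^{1/3}$ and $\beta=1/\alpha$, and let $N$ be large and fixed. Put $K_j=N^{\tau^j}$ for $j\ge0$. For $j\ge1$, put
$$
\Lambda_j=\log K_j\,,\qquad\theta_j=K_j^{-1/2}\,,\qquad\kappa_j=(\theta_j\Lambda_j^{10})^\beta\,,\qquad a_j=(\kappa_jK_{j-1})^{-\alpha}\,.
$$
Let $T_j$ be the power of two in $[K_j\Lambda_j^2,2K_j\Lambda_j^2)$, and let $T_{-1}=T_0=0$. From $\alpha\ge1/\tau$ we get $\alpha\tau\ge1$ and $\alpha\tau-\tau^2/2\ge1-\alpha$. Hence
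\begin{equation}\label{Eq:Param}
\theta_{j+2}\,a_{j+2}\le K_j^{-1}\Lambda_j^{-10}\,,\qquad a_{j+2}\le K_j^{\alpha-1}\Lambda_j^{-10}\,.
\end{equation}
For large $N$, we also have $a_{j+2}\le a_j/2\le1/4$, $T_{j-2}\le K_{j-1}/2$ and $\kappa_j(2a_j)^\beta\le\theta_j/2$. Put $b_j=a_{j+2}+a_{j+4}+\cdots\le2a_{j+2}$.

\mypar{The two planes}
One plane carries the odd stages $j\ge1$ and the other the even ones. Stage $j$ consists of the steps $T_{j-2}<k\le T_j$. It follows~\eqref{Eq:Rot} with $\theta_j$ and with the function $\psi_j$ given by $\kappa_j$. It starts from the last point of stage $j-2$ plus $(0,a_j)$, or from $(0,a_j)$ if $j\le2$.

By induction and Lemma~\ref{lem:Plane}, stage $j$ starts with norm in $[a_j/2,2a_j]$, and its points satisfy
\begin{align}
\theta_j\|w_k\|&\le C\Lambda_j^{-10}(K_{j-1}+k)^{-\alpha}\,,\label{Eq:Up}\\
\theta_j\|w_k\|&\ge c_0\Lambda_j^{-10}(K_{j-1}+k)^{-\alpha}&&\text{if }k\le K_j\,,\label{Eq:Low}\\
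\|w_k\|&\le\exp(-c_0\Lambda_j^2)&&\text{if }k>T_j/4\,.\label{Eq:Dead}
\end{align}
The last bound is less than $a_{j+2}/2$, which closes the induction. For $k$ in stage $j$, define
$$
y_k=\eta_k+b_j\,,\qquad u_k=\theta_j\eta_k+\psi_j'(\xi_k)\,,\qquad\zeta_k=-\theta_j\xi_k\,,\qquad F_k=\psi_j(\xi_k)+b_j\zeta_k\,.
$$
At $k=0$, take $\xi_0=0$ and $y_0=a_j+b_j$, where $j\le2$ is the first stage of the plane. Since $b_{j-2}-b_j=a_j$, the identities $u_k=\xi_{k-1}-\xi_k$ and $\zeta_k=y_{k-1}-y_k$ hold for every $k\ge1$, including the first step of a stage.

\mypar{The fifth coordinate}
Let $h_k=2^{-n}(n+1)^{-2}$ for $2^{n-1}<k\le2^n$, $n\ge0$. This sequence is summable and nonincreasing, and $h_{2k}\le h_k/2$. Put $\bar h_i=(h_{i-1}+h_i)/2$ and
$$
s_k=\sum_{i>k}h_i\quad(k\ge0)\,,\qquad\phi_k=\sum_{i>k}\bar h_ih_i\quad(k\ge1)\,.
$$

\mypar{The function and the run}
Let bold letters denote the pairs formed from the two planes, and let $F^k$ be $\phi_k$ plus the two planar values $F_k$. Define
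$$
x^k=(\mathbf y_k,\mathbf u_k,h_k)\,,\quad y^k=\mathbf y_k\,,\quad\lambda^k=-(0,0,\boldsymbol\xi_k,s_k)\,,\quad p^k=(\boldsymbol\zeta_k,\boldsymbol\xi_k,s_k)\,,
$$
and $f(x)=\sup_{l\ge1}\{\ip{p^l}{x}-F^l\}$. As $p^l$ and $F^l$ are bounded, $f$ is real-valued, convex and Lipschitz. We prove below that
\begin{equation}\label{Eq:Interp}
F^l-F^k-\ip{x^k}{p^l-p^k}\ge0\qquad\text{for all }k,l\ge1\,.
\end{equation}

This says that $l=k$ attains the supremum at $x^k$, so $p^k\in\partial f(x^k)$. Since $p^k=-\lambda^{k-1}-(x^k+By^{k-1})$, the point $x^k$ solves the first subproblem in~\eqref{Eq:Alg}. The second subproblem returns the first two coordinates of $x^k+\lambda^{k-1}$, which are $y^k$. Also $\lambda^k=\lambda^{k-1}+x^k+By^k$. So this sequence is the ADMM run from $(y^0,\lambda^0)$.

Both $x^k$ and $p^k$ tend to zero, so $0\in\partial f(0)$ and $(0,0)$ solves~\eqref{Eq:Prob}. This is claim 1. Next, $e_k^2=\|\mathbf u_k\|^2+\|\boldsymbol\zeta_k\|^2+h_k^2$. For $K_{j-1}\le k\le K_j$, stage $j$ is in progress, and the other plane is in stage $j-1$ or $j+1$. Lemma~\ref{lem:Plane}(a), \eqref{Eq:Up} and~\eqref{Eq:Low} give claim 2.

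\mypar{Proof of~\eqref{Eq:Interp}}
The left side is the sum of
$$
D=\phi_l-\phi_k-h_k(s_l-s_k)=\sum_{\min\{k,l\}<i\le\max\{k,l\}}|h_k-\bar h_i|\,h_i\ \ge0
$$
and one term $\Gamma$ for each plane. It suffices to show that $\Gamma\ge-D/2$. If $l$ is in stage $i$ and $k$ is in stage $j$ of that plane, direct substitution gives
\begin{equation}\label{Eq:Gamma}
\Gamma=\psi_i(\xi_l)+\bigl(\xi_k\psi_j'(\xi_k)-\psi_j(\xi_k)\bigr)-\xi_l\bigl(u_k-\theta_i(\eta_k+b_j-b_i)\bigr)\,.
\end{equation}
For $i=j$, this is $\psi_j(\xi_l)-\psi_j(\xi_k)-\psi_j'(\xi_k)(\xi_l-\xi_k)\ge0$.

Let $i\ne j$, and put $n=\min\{k,l\}$ and $q=\min\{i,j\}$. Abbreviate $T=T_q$, $\Lambda=\Lambda_q$, $\theta=\theta_q$, $\theta'=\theta_{q+2}$ and $a=a_{q+2}$. Then $n\le T<\max\{k,l\}$. After step $T$, this plane has $\|w\|\le2a$ and $|u|\le4\theta'a$. Also $|b_i-b_j|\le2a$. The first two terms of~\eqref{Eq:Gamma} are nonnegative, so
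\begin{equation}\label{Eq:Loss}
\Gamma\ge
\begin{cases}
-8a\theta\|w_n\| & \text{if }l<k\,,\\
-8a\theta\|w_n\|-2a\theta'|\xi_l| & \text{if }k<l\,.
\end{cases}
\end{equation}
We compare each loss with $D$, using $\log T\le C\Lambda$.

Suppose $n\le T/4$. Then~\eqref{Eq:Param} and~\eqref{Eq:Up} give $a\theta\|w_n\|\le C\Lambda^{-18}/n$. In the sum defining $D$, keep the indices in $(n,2n]$ if $n=l$, and those in $(2n,4n]$ if $n=k$. This gives $D\ge nh_{4n}^2/2\ge c_0\Lambda^{-4}/n$.

Suppose $n>T/4$. Then~\eqref{Eq:Dead} gives $a\theta\|w_n\|\le\exp(-c_0\Lambda^2)$. As $T$ is a power of two, $h_{T+1}\le h_T/2$. The index $T+1$ alone therefore gives $D\ge c_0\Lambda^{-4}T^{-2}$.

For the second loss, $k\le T<l$. The indices in $(T,\min\{l,2T\}]$ give
$$
D\ge c_0\Lambda^{-4}T^{-2}\min\{l-T,T\}\,,
$$
while $\theta'a\le2\Lambda^{-8}/T$ by~\eqref{Eq:Param}. If $l>2T$, then $a\theta'|\xi_l|\le2\theta'a^2\le C\Lambda^{-8}/T$. If $l\le2T$, then~\eqref{Eq:Dead} gives $|\xi_l|\le|\xi_T|+4\theta'a(l-T)\le5\theta'a(l-T)$, so $a\theta'|\xi_l|\le C\Lambda^{-16}T^{-2}(l-T)$.

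In every case $\Gamma\ge-C\Lambda^{-4}D$. Since $\Lambda\ge\log N$, a sufficiently large $N$ gives $\Gamma\ge-D/2$ for all $k$ and $l$.
\end{proof}

\end{document}
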